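# A Short Proof of the Comparison Bound for BetaTopK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing the best K of N items from unreliable pairwise judgments is a basic crowdsourcing task. Liang and de Alfaro introduced the BetaTopK algorithm for it. Their main theorem bounds the expected number of comparisons by $O(N\log N)$.

We give a short counting proof that yields a linear bound. Suppose that each remaining item takes part in $h$ comparisons per iteration, and that each answer is independently correct with probability $q\ge 1/2$. Then, for every K, the algorithm makes at most $h(h+1)N/(2q^h)$ comparisons in expectation before it either returns or stalls forever. For fixed $h$, its expected cost is therefore $O(N)$ whenever it terminates with probability one. The original statement omits this proviso, but no finite bound can hold without it. We show that the proviso holds for all K and N if $q^{h+1}$ is below the algorithm's error tolerance, and that it fails for some other parameters.

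## CCS CONCEPTS

• **Theory of computation → Design and analysis of algorithms**;

## KEYWORDS

top-K selection, Crowdsourcing, Noisy comparison, Expected cost.

## 1 INTRODUCTION

A committee drawing up a shortlist needs to know which candidates are among the best, but not how they are ordered. When the judgments are bought from a crowd, the cost of the shortlist is the number of comparisons requested. The BetaTopK algorithm of Liang and de Alfaro [6] saves comparisons by working in iterations. Each remaining item meets $h$ random opponents, and the items that win too rarely are discarded.

Theorem 3.1 of [6] states that the expected number of comparisons is $O(N\log N)$ for any percentage $K/N$, the other parameters being fixed. Its proof estimates, rank by rank, the probability of falling below the elimination threshold.

We look only at the items that lose *all* their comparisons in an iteration. By symmetry, they are on average at least a constant fraction of the participants. Unless the algorithm has stalled, no item can be among them twice. These two observations bound the cost of the whole run.

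Our contributions are the following:

- We prove that, for fixed $h$ and any K, the expected number of comparisons is $O(N)$ whenever BetaTopK terminates with probability one (Theorem 3.1). In every other case the expectation is infinite. We thus obtain the theorem of [6] in all cases in which it is true, without the logarithmic factor.
- We show that termination is guaranteed when $q^{h+1}<\epsilon$, where $q\ge 1/2$ is the crowd's accuracy and $\epsilon$ is the error tolerance. We also give parameters for which the algorithm can run forever, so the termination proviso cannot be dropped (Section 4).

## 2 RELATED WORK

The only earlier proof of the bound that we know is the one in [6]. (We have not examined the full text of the related dissertation [8].) That proof computes the winning probability of each rank and treats the number of wins as binomial. It pairs rank $i$ with rank $N+1-i$, and invokes the minimization of a two-sided binomial tail at $1/2$. It then observes that the threshold depends on K and N only through $K/N$. Finally, it passes from the expected fraction eliminated in one iteration to a logarithmic number of iterations. We keep from [6] the idea that an iteration discards a constant fraction of the items on average. We need none of the binomial calculations, nor the value of the threshold, nor a bound on the number of iterations.

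The two devices we use are classical. In a randomly ordered graph, a vertex of degree $d$ precedes all its neighbors with probability $1/(d+1)$. This underlies the probabilistic proof of the Caro–Wei bound [1] and Luby's independent set algorithm [7]. Summing expected progress against a fixed total is the argument behind additive drift, associated with He and Yao and surveyed in [5]. Linear expected cost through a shrinking candidate set is also familiar from Hoare's selection algorithm [4]. Our contribution is to apply these devices to the items without a win.

Exact median selection and exact partition from noisy comparisons require $\Omega(N\log N)$ comparisons [2, 3]. This does not conflict with a linear bound, because BetaTopK need not return the exact top-K set. Like the theorem of [6], ours concerns cost alone.

## 3 ANALYSIS OF THE SELECTION ALGORITHM

### 3.1 Definitions and Problem Settings

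There are N items with a strict true ranking, and $1\le K<N$. As in the analysis in [6], each comparison is won by the better item with probability $q$, independently of everything else. We take $1/2\le q\le 1$. If $q<1/2$, reversing the ranking gives Theorem 3.1 with $1-q$ in place of $q$.

The algorithm has two parameters: a tolerance $\epsilon>0$, and the number $h\ge 2$ of comparisons per item in an iteration. We take $h$ even, since the pseudocode of [6] in effect rounds an odd $h$ up.

### 3.2 Algorithm foundations

When $n$ items remain, an item with $w$ wins and $h-w$ losses receives the score

$$g_n(w)=\Pr\big[\mathrm{Beta}(w+1,\,h-w+1)>y_n\big],\qquad y_n=q-(2q-1)\frac Kn .$$

This is the quantity written $1-e_i$ in [6]. The Beta variable is distributed as the $(w+1)$-th smallest of $h+1$ independent uniform points of $[0,1]$. Hence

$$g_n(w)\ \ge\ g_n(0)=(1-y_n)^{h+1}. \tag{1}$$

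### 3.3 The BetaTopK Algorithm and Its Cost

We restate the algorithm to which the theorem of [6] refers.

**Algorithm 1** BetaTopK [6, Algorithm 1]

While the number $n$ of remaining items exceeds K:

1. Reset all win counts to zero.
2. Do the following $h/2$ times, independently: shuffle the remaining items uniformly, and compare each item with its cyclic successor.
3. Mark each item whose number of wins $w$ satisfies $g_n(w)<\epsilon$.
4. Discard the marked items. If there are more than $n-K$, discard only the $n-K$ with the lowest scores.

Return the K remaining items.

An iteration makes $hn/2$ comparisons, and each item takes part in $h$ of them. Call an item *winless* in an iteration if it loses all $h$.

We say that the algorithm *stalls* if it begins an iteration with $g_n(0)\ge\epsilon$. By (1), nothing can then be marked, so $n$ never changes again and the algorithm runs forever. In any other iteration, every winless item is marked.

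**Theorem 3.1.** *For all N, K and $\epsilon$, the expected number of comparisons that BetaTopK makes before it returns or stalls is at most*

$$\frac{h(h+1)}{2q^h}\,N .$$

*In particular, for fixed $h$, whenever BetaTopK terminates with probability one, its expected number of comparisons is $O(N)$, and hence $O(N\log N)$, uniformly in K, $q$ and $\epsilon$.*

**Proof.** For $r\ge1$, let:

- $n_r$ be the number of items taking part in iteration $r$;
- $W_r$ be the number of winless items in iteration $r$.

Set both to zero from the moment the algorithm returns or stalls.

An item counted in $W_r$ is marked, so either it is discarded or iteration $r$ is the last. No item is therefore counted twice, and

$$\sum_r W_r\le N. \tag{2}$$

Now condition on any history leading to an iteration $r$ with $n_r>0$. We may generate its shuffles by shuffling $n_r$ placeholders, and only afterwards assigning the items to the placeholders by a single uniformly random bijection. A placeholder and its opponents form a set of at most $h+1$ placeholders. Each of them is equally likely to receive the worst item assigned to that set. So, with probability at least $1/(h+1)$, a given placeholder receives an item worse than all its opponents. That item is winless if its $h$ comparisons are answered correctly, which has probability $q^h$. Summing over placeholders and averaging over histories gives

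$$\mathbb E[W_r]\ \ge\ \frac{q^h}{h+1}\,\mathbb E[n_r]. \tag{3}$$

All terms are nonnegative, so sums and expectations may be exchanged. By (3) and (2), the expected number of comparisons before returning or stalling is

$$\frac h2\sum_r\mathbb E[n_r]\ \le\ \frac{h(h+1)}{2q^h}\;\mathbb E\Big[\sum_r W_r\Big]\ \le\ \frac{h(h+1)}{2q^h}\,N .$$

If the algorithm terminates with probability one, it stalls with probability zero, and this bounds its entire expected cost. ■

The order $N$ is optimal for this algorithm, since the first iteration alone makes $hN/2$ comparisons.

## 4 EVALUATION OF THE TERMINATION CONDITION

This section is not needed for the proof above. It relates Theorem 3.1 to the statement in [6], which does not mention termination. A run that never ends makes infinitely many comparisons, so any finite bound on the expected cost implies termination with probability one. Our proviso therefore excludes only cases in which the conclusion of [6] is false.

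### 4.1 Parameters That Guarantee Termination

**Proposition 4.1.** *If $q^{h+1}<\epsilon$, then for all N and K, BetaTopK never stalls and terminates with probability one.*

**Proof.** For $n>K$ we have $1-y_n=1-q+(2q-1)K/n\le q$. By (1), $g_n(0)\le q^{h+1}<\epsilon$, so the algorithm cannot stall. Its expected cost is then finite by Theorem 3.1. ■

Thus, for any $q<1$ and $\epsilon>0$, one constant $h$ gives linear expected cost for all N and all percentages.

### 4.2 Parameters That Allow Stalling

*Stalling at the start.* Let $N=2K$, $h=4$ and $\epsilon=0.01$. For every $q$ we have $y_N=1/2$, so $g_N(0)=1/32>\epsilon$. No item is ever discarded.

*Stalling later.* Let $N=2K\ge4$, $h=6$, $\epsilon=0.01$ and $q=1$. Now $g_N(0)=1/128<\epsilon$, so the first iteration does not stall. For every $n$ with $K<n\le N$ we have $y_n\le1/2$. Hence $g_n(w)\ge 8/128>\epsilon$ for $w\ge1$, and only winless items can be marked.

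With positive probability, every shuffle in the first K iterations lists the items in their true order. Only the worst remaining item is then winless, so $n$ falls by one per iteration until the algorithm stalls. This happens at $n=K+1$ at the latest, because

$$g_{K+1}(0)=\Big(\frac K{K+1}\Big)^7\ge\Big(\frac23\Big)^7>\epsilon .$$

In both examples the expected number of comparisons is infinite, for arbitrarily large N.

### 4.3 The Fixed-Threshold Reading

The proof in [6] works with a single survival threshold of $t$ wins, computed from the initial ratio $K/N$. Its estimate is positive only if $t\ge1$. Algorithm 1, by contrast, recomputes the threshold from $K/n$.

Our proof also covers the process in which a threshold $t\ge1$ is kept throughout. Every winless item is then marked in every iteration, so (2) and (3) hold as before. The linear bound follows with no further proviso, for all K and all $q\in[1/2,1]$.

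For $K>N/2$, the proof in [6] switches to selecting the bottom $N-K$ items. We do not need this switch, but it is covered too, being the same algorithm run on the reversed ranking.

## 5 CONCLUSION

Until BetaTopK returns or stalls, each item is winless at most once, and each iteration produces winless items in proportion to its cost, in expectation. For fixed $h$, this gives a linear expected number of comparisons whenever the algorithm terminates with probability one.

We have not optimized the dependence of the constant on $h$. A natural next step is to bound the cost of the optimized variant in [6, Section 3.4], which carries win counts between iterations and is covered by neither the original proof nor ours.
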